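# Kolmogorov's Strong Law for Honest Trees and Forests with Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost sure pointwise convergence of honest regression trees and forests is studied for an arbitrary covariate distribution on the open unit cube and a merely integrable response. The trees have depth $c\log n+O(1)$. Their splitting rule may use an independent sample, but it is not refitted as $n$ grows. If uniform thresholds are used on the long sides of each cell with probability bounded away from zero, and $c<1/\log 2$, then every finite forest converges almost surely at almost every point. The same is proved for infinite forests, with or without Efron's bootstrap, when in addition the thresholds have bounded densities and the logarithmic aspect ratios of the cells grow at most diffusively. For uniform splitting, finite and infinite forests obey this universal strong law exactly when $c<2$. For centered splitting, neither does.

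## 1 Introduction

A regression tree predicts by averaging the responses in a leaf, and a random forest [8] averages many such trees. For an ordinary average, Kolmogorov's theorem gives almost sure convergence as soon as the mean exists. One can ask the same of an estimator $\hat m_n$ of $m(x)=\mathbb E[Y\mid X=x]$. Writing $\mu$ for the law of $X$, we say that $\hat m_n$ obeys the *universal strong law* if

$$\hat m_n(x)\to m(x)\quad\text{almost surely, for $\mu$-almost every }x, \tag{1}$$

for every $\mu$ and every $Y$ with $\mathbb E|Y|<\infty$. The property is also called strong universal pointwise consistency, see [15] and [14, Chapter 25]. Distribution-free pointwise results for smoothing methods go back to [10, 13], where almost sure convergence is obtained for bounded responses. The full law has been proved for modified local averages [1], recursive estimates [20] and nearest neighbours [21].

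For trees, Gordon and Olshen [12] proved almost sure consistency under moment restrictions. Olshen [17] answered their remaining questions in the negative: integrability, shrinking cells and well populated leaves do not suffice. Forest theory has mostly concerned convergence in probability, in mean or in distribution [4, 9, 18, 19]. Recent high-probability bounds [2, 3] assume a Lipschitz regression function and sub-Gaussian noise. Our starting point is the work of Bladt and Lemvig [6], who prove almost sure consistency of honest trees and finite bootstrap forests. They assume a continuous density bounded away from zero, continuous conditional moments, and fourth or exponential moments (see also [7]). They verify their conditions for centered splitting, and ask whether uniform splitting is strongly consistent under any conditions.

In this paper we prove the universal strong law for random forests. We know of no earlier result of this kind for any forest. The trees have logarithmic depth and follow an honest rule that does not change with $n$. We show that:

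1. Finite forests obey the law when the rule makes a uniformly random cut with some fixed positive probability. The other cuts may be chosen by CART on an independent sample.
2. Infinite forests obey it under two further conditions, on the thresholds and on the shapes of the cells. Uniform splitting satisfies both, and we find its exact range of depths. This answers the question in [6].
3. Centered forests, finite or infinite, do not obey it.

Thus randomising the thresholds achieves something that randomising only the features does not. Convergence is at almost every point rather than at every point, as it must be without continuity. Statement 2 does not follow from statement 1, because almost sure convergence of integrable variables need not survive averaging [5].

The obstacle to (1) is that, for a singular design, the expected number of observations in a leaf can stall over many consecutive depths. Rare large responses then get many chances to dominate the leaf. With random thresholds, a cell reveals its own depth $s$ only up to an error of order $\sqrt s$, so no distribution can match the size of its responses to the level of the stall. We express this as a Harnack inequality. For infinite forests we combine it with a decomposition of Calderón–Zygmund type, applied to covariate and response together.

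Section 2 treats single trees, the main result being Theorem 2.5. Section 3 treats bootstrapping and infinite forests, with main results Theorems 3.2, 3.4 and 3.5. The proofs are in Section 4, Section 5 is a short discussion, and Appendix A collects three auxiliary inequalities.

## 2 The strong law for a single tree

### 2.1 Assumptions

We write $\lambda$ for Lebesgue measure and $B(x,r)$ for the closed ball in the maximum norm. All distances refer to this norm. Constants $C$ may change from line to line, and $0/0=0$.

**Assumption 1 (Data).** The prediction sample $\mathcal I=(X_i,Y_i)_{i\ge1}$ consists of iid copies of $(X,Y)$, where $X\in(0,1)^d$ and $\mathbb E|Y|<\infty$.

Covariates in $\mathbb R^d$ are covered after a fixed increasing transformation of each coordinate.

The root of a tree is $(0,1]^d$. A *cut* $(j,u)\in\{1,\dots,d\}\times(0,1)$ divides a cell $A=\prod_j(a_j,b_j]$ along feature $j$ at $a_j+u(b_j-a_j)$. Let $L_s(x)$ be the cell of depth $s$ containing $x$. The tree is a function of a splitting sample $\mathcal J$ and a seed $\theta=(\theta_0,\theta_1)$. The part $\theta_0$ may hold, for instance, bootstrap weights for $\mathcal J$.

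**Assumption 2 (Honest growth).** The variables $\mathcal I,\mathcal J,\theta_0,\theta_1$ are independent. Given $(\mathcal J,\theta_0)$, each cell $A$ is cut according to a law $p_A$, using fresh randomness from $\theta_1$. The law $p_A$ is a measurable function of $(A,\mathcal J,\theta_0)$ only. At sample size $n$, the tree is used at a deterministic depth $s_n=c\log n+O(1)$, where $c>0$.

So the tree is extended as data arrive, as in online forests [9]. Given $(\mathcal J,\theta_0)$, the sequence $(L_s(z))_{s\ge0}$ is a time-homogeneous Markov chain for each $z$.

**Assumption 3 (Random thresholds).** There is $\pi>0$ such that $p_A(\{j\}\times du)\ge\pi\,du$ whenever side $j$ of $A$ is at least half as long as the longest side.

Let $N_n(A)$ be the number of $i\le n$ with $X_i\in A$, and let $\bar Y_n(A)$ be the mean of their responses. The tree predictor and the forest with iid seeds $\theta^1,\dots,\theta^B$ are

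$$T_n(x,\theta)=\bar Y_n(L_{s_n}(x)),\qquad \mathrm{RF}_n(x,B)=\frac1B\sum_{b=1}^B T_n(x,\theta^b).$$

*Uniform splitting* is the rule for which $(j,u)$ is uniformly distributed. We put $c_*=2$ for uniform splitting and $c_*=1/\log2$ for all other rules.

### 2.2 Strong consistency

Assumptions 1 and 2 are in force in all lemmas. For fixed $z\in(0,1)^d$, let $R_t$ be the longest side of $L_t(z)$ and $r_t$ the distance from $z$ to its nearest face. Let $\chi_t$ be the maximum of $\ell/a$ over the $2d$ faces, where $a$ is the distance from $z$ to the face and $\ell$ is the length of the perpendicular side.

**Lemma 2.1 (Cell geometry).** *The following hold conditionally on $(\mathcal J,\theta_0)$.*

(i) *Under Assumption 3, $\mathbb E[R_{t+k}\mid L_t(z)]\le d\,(1-\pi/(4d))^kR_t$.*

(ii) *If $p_A(\{j\}\times du)\le K\,du$ for all $A$ and $j$, then*

$$\mathbb E\,r_t^{-1/2}\le2d(1+2K)^t r_0^{-1/2},\qquad \mathbb E\,\chi_t^{1/2}\le2d\,(r_0^{-1/2}+2Kt).$$

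Suppose that $c<c_*$. Fix $\kappa\in(1/c_*,1/c)$ and put

$$\delta=1/c-\kappa>0,\qquad \xi_s(x)=s/c+\log\mu(L_s(x)).$$

Up to a bounded factor, $e^{\xi_s}$ is the expected leaf size while the tree has depth $s$. Call $s$ *regular for $x$* if $\mu(L_s(x))\ge e^{-\kappa(s-u)-\sqrt s}\mu(L_u(x))$ for all $u\le s$, that is, if

$$\xi_s\ge\xi_u+\delta(s-u)-\sqrt s\qquad(0\le u\le s). \tag{2}$$

Since $\xi_0=0$, a regular depth satisfies $\delta s-\sqrt s\le\xi_s\le s/c$.

**Lemma 2.2 (Regular depths).** *Given $\mathcal J$, the expected number of irregular depths is finite for $\mu$-almost every $x$.*

The next lemma is where the random thresholds enter. Its proof uses the extraction of a Bernoulli part, a device from local limit theory [16].

**Lemma 2.3 (Harnack inequality).** *Under Assumption 3 there is $C_H=C_H(\pi)$ such that, conditionally on $(\mathcal J,\theta_0)$,*

$$\mathbb E F(L_s(z))\le\frac{C_H}{\sqrt s}\sum_{|t-s|\le\sqrt s}\mathbb E F(L_t(z))+C_He^{-s/C_H}$$

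*for all $z$, all $s\ge1$ and all measurable $F$ with values in $[0,1]$.*

It implies that the leaf size does not stall at any level chosen in advance.

**Lemma 2.4 (Visits to a level).** *Under Assumption 3, the expected number of regular $s$ with $l\le\xi_s(z)<l+1$ is bounded, uniformly in $z$ and $l\in\mathbb Z$.*

**Theorem 2.5 (Strong law for trees and finite forests).** *Let Assumptions 1–3 hold with $c<c_*$. For every fixed $B\ge1$ and $\mu$-almost every $x$,*

$$\mathrm{RF}_n(x,B)\to m(x)\quad\text{almost surely}.$$

*This remains true if each tree uses weighted leaf means with its own iid weights $W_1,W_2,\ldots\ge0$, independent of everything else, where $0<\mathbb EW_1<\infty$.*

### 2.3 Concrete splitting criteria

Uniform splitting satisfies Assumption 3 with $\pi=1/d$. Any rule allowed by Assumption 2 satisfies it once the rule is replaced by a uniform cut with a fixed positive probability. The following adaptive rule is an honest version of extremely randomised trees [11].

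**Example 2.6 (Best of several random cuts).** Fix integers $K,k\ge1$ and $\eta\in[0,1/2]$. Call a side of $A$ eligible if it is at least $\eta$ times as long as the longest side. Draw a number of candidates uniformly from $\{1,\dots,K\}$. Each candidate is a uniformly chosen eligible side with a uniform threshold. Keep the first candidate with maximal CART gain on the first $k$ observations of the infinite iid sequence $\mathcal J$ that fall in $A$, if there are any. Assumption 3 holds with $\pi=1/(Kd)$.

By Lemma 2.2, $\mu(L_{s_n}(x))\ge n^{\varepsilon-1}$ eventually, for some $\varepsilon>0$. By the relative Vapnik–Chervonenkis inequality, every box of that mass eventually contains $k$ of the first $n$ observations of $\mathcal J$. Hence the leaf at almost every $x$ is eventually determined by these $n$ observations and the seed.

## 3 Bootstrapping and infinite forests

### 3.1 Assumptions on the cells

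The infinite forest is $\mathrm{RF}_n(x,\infty)=\mathbb E_\theta T_n(x,\theta)$, where only the seed is integrated out. Let $\operatorname{asp}(A)$ be the ratio of the longest side of $A$ to the shortest.

**Assumption 4 (Bounded densities and diffusive shapes).**

(i) There is $K<\infty$ with $p_A(\{j\}\times du)\le K\,du$ for all $A$ and $j$.

(ii) Almost surely, uniformly for $z$ in compact subsets of $(0,1)^d$,

$$\mathbb E\Big[\max_{u\le t}\log\operatorname{asp}(L_u(z))\,\Big|\,\mathcal J\Big]=O(\sqrt t).$$

Part (ii) is void for $d=1$. It is much weaker than the bounded aspect ratio used in [3], which uniform splitting does not have.

**Proposition 3.1 (Rules with diffusive shapes).** *Assumption 4 holds for uniform splitting, and for Example 2.6 when $\eta>0$.*

### 3.2 Strong consistency

**Theorem 3.2 (Strong law for infinite forests).** *Let Assumptions 1–4 hold with $c<c_*$. For $\mu$-almost every $x$, almost surely,*

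$$\mathbb E_\theta\,|T_n(x,\theta)-m(x)|\to0,\qquad\text{and hence}\qquad \mathrm{RF}_n(x,\infty)\to m(x).$$

In Example 2.6 with $\eta>0$, the conclusion therefore persists if trees whose leaf is not yet determined by $n$ observations of $\mathcal J$ predict zero.

Following [6], the prediction sample may be resampled separately from $\mathcal J$. For each $n$, let $(W_{n,1},\dots,W_{n,n})$ be non-negative exchangeable weights, independent of the data and the seed. Let $K_n$ be the number of positive weights and $T_n^*$ the weighted leaf mean. The weights need no moments and may be redrawn at each $n$.

**Corollary 3.3 (Strong law for bootstrap forests).** *Let Assumptions 1–4 hold. Suppose that $\mathbb P(K_n\ge n^\gamma)\to1$ for some $\gamma\le1$ with $c<\gamma c_*$. Then $\mathbb E_{\theta,W}T_n^*(x,\theta)$ satisfies (1). So does the average of $B_n\ge n\log n$ bootstrap trees with iid seeds and weight vectors, even if all of them are redrawn at every $n$.*

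This covers the Efron and Bayesian bootstraps for every $c<c_*$. It also covers subsampling $\lceil n^\gamma\rceil$ observations without replacement.

### 3.3 Uniform and centered splitting

**Theorem 3.4 (Exact depth range for uniform forests).** *Let $d\ge1$ and $B\in\mathbb N\cup\{\infty\}$. Under uniform splitting with $s_n=c\log n+O(1)$ and $c>0$, the forest $\mathrm{RF}_n(\cdot,B)$ satisfies (1) for every distribution in Assumption 1 if and only if $c<2$.*

For comparison, the weak consistency result in [6] requires $c<1$, and the condition $2^{s_n}/n\to0$ in [18] means $c<1/\log 2$. The constant 2 is the familiar one from the typical depth of a random binary search tree.

*Centered splitting* selects feature $j$ with a fixed probability $p_j>0$ and cuts at the midpoint. It is strongly consistent under the assumptions of [6], but this does not extend to all distributions.

**Theorem 3.5 (Failure for centered forests).** *Let $d\ge1$, $B\in\mathbb N\cup\{\infty\}$ and $s_n=c\log n+O(1)$ with $0<c<1/\log2$. Under centered splitting there is a distribution satisfying Assumption 1 for which*

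$$\limsup_n \mathrm{RF}_n(x,B)=\infty\quad\text{almost surely}$$

*for all $x$ in a set of $\mu$-measure at least $1/2$.*

## 4 Proofs

### 4.1 Proofs for Section 2

*Proof of Lemma 2.1.* Let $z$ be at distances $a$ and $b$ from the ends of a side of length $\ell=a+b$. A uniform cut shortens this side by $(a^2+b^2)/(2\ell)\ge\ell/4$ on average. So one step multiplies the expected sum of the sides by at most $1-\pi/(4d)$, which gives (i).

For (ii), the new distance $a'$ to the face satisfies

$$\mathbb E\,(a')^{-1/2}\le a^{-1/2}+\frac K\ell\int_0^a w^{-1/2}\,dw=a^{-1/2}+\frac{2K\sqrt a}{\ell}.$$

This is at most $(1+2K)a^{-1/2}$. Since $\ell'\le\ell$, it also gives $\mathbb E(\ell'/a')^{1/2}\le(\ell/a)^{1/2}+2K$. Iterate and sum over the faces. ∎

We record a formula for uniform splitting. Let $\ell_{j,t}$ be side $j$ of $L_t(z)$, and put $\Xi_{j,t}=-\log(ab)$, with $a,b$ the two distances in that direction. Whichever side of $z$ a cut falls on, it multiplies $ab$ by an independent uniform variable. Each step therefore adds a standard exponential variable to a uniformly chosen $\Xi_j$. Since $\ell^2=ab\,(\ell/a)(\ell/b)$,

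$$0\le\log\ell_{j,t}+\tfrac12\,\Xi_{j,t}\le\log\chi_t. \tag{3}$$

*Proof of Lemma 2.2.* Fix the tree, and let $\tau$ be a positive additive set function on its cells. For $u\le s$, the set of $x$ with

$$\mu(L_s(x))<e^{-\sqrt s/2}\,\mu(L_u(x))\,\frac{\tau(L_s(x))}{\tau(L_u(x))} \tag{4}$$

has $\mu$-measure at most $e^{-\sqrt s/2}$, by summing (4) over the cells of depth $s$ that satisfy it. This bound is summable over all pairs $u\le s$. So for $\mu$-almost every $x$, the expected number of pairs satisfying (4) is finite. Taking $\tau(L_s)=2^{-s}$ proves the lemma for $\kappa>\log2$.

For uniform splitting and $\kappa>1/2$, take $\tau=\lambda$. By (3),

$$\log\frac{\lambda(L_u(x))}{\lambda(L_s(x))}\le\frac12\sum_j(\Xi_{j,s}-\Xi_{j,u})+d\log\chi_u .$$

The first term is half a sum of $s-u$ independent standard exponentials. By Chernoff's bound, it exceeds $\kappa(s-u)+\sqrt s/4$ with probability at most $e^{-\sqrt s/C}$. By Lemma 2.1(ii), the second term exceeds $\sqrt s/4$ with probability at most $C_x(s+1)e^{-\sqrt s/(8d)}$. Both bounds are summable over $u\le s$. ∎

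*Proof of Lemma 2.3.* We group the steps of the chain into *moves* of one or two steps.

From a cell $A\ni z$, take its first longest side $(a,b]$, of length $\ell$. By symmetry, suppose that $z$ lies in the left half. Make one step. If it cuts this side within $(b-\ell/4,b)$, make a second step. This completes the move.

Let $Q_A$ be the law of the cell obtained by replacing $b$ with a uniform point of $(b-\ell/2,b-\ell/4)$. By Assumption 3, one-step moves contribute at least $(\pi/4)Q_A$ to the law of the endpoint. After the first step of a two-step move, the side is still longer than $3\ell/4$, so Assumption 3 applies to it again. Hence two-step moves contribute at least $qQ_A$, where $q=(\pi/4)^2$.

The moves can therefore be generated as follows. Each is *special* with probability $2q$, independently of the past. A special move has an endpoint drawn from $Q_A$ and an independent duration that is uniform on $\{1,2\}$. The other moves follow the residual law.

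Let $\tau_i$ be the time at which move $i$ ends, with $\tau_0=0$. Let $M_i\sim\mathrm{Bin}(i,2q)$ count the special moves among the first $i$. Let $\mathcal H$ be generated by all endpoints, the indicators of the special moves, and the durations of the other moves. Given $\mathcal H$, the time $\tau_i$ is a constant plus a $\mathrm{Bin}(M_i,1/2)$ variable.

The event $\tau_i=s$ requires $s/2\le i\le s$. For such $i$, we have $M_i\ge qs/2$ except with probability $Ce^{-s/C}$, and then Lemma A.1 gives

$$\mathbb P(\tau_i=s\mid\mathcal H)\le Cs^{-1/2}\,\mathbb P(|\tau_i-s|\le\sqrt s\mid\mathcal H).$$

Put $\Pi_t(F)=\sum_i\mathbb E[F(L_{\tau_i});\tau_i=t]$. Since $L_{\tau_i}$ is $\mathcal H$-measurable, it follows that

$$\Pi_s(F)\le Cs^{-1/2}\sum_{|t-s|\le\sqrt s}\Pi_t(F)+Ce^{-s/C}. \tag{5}$$

Let $P$ be the transition operator. Some move ends at time $s$ or $s-1$, so $\mathbb EF(L_s)\le\Pi_s(F)+\Pi_{s-1}(PF)$. For $s\ge2$, apply (5) to both terms and use $\Pi_t(F)\le\mathbb EF(L_t)$ and $\Pi_t(PF)\le\mathbb EF(L_{t+1})$. The case $s=1$ follows by increasing $C_H$. ∎

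*Proof of Lemma 2.4.* Every counted depth satisfies $cl\le s\le C(1+\max(l,0))$. We may therefore assume that $\sigma=\lfloor cl\rfloor\ge1$. All counted depths then lie in $[\sigma,H^2]$, for a deterministic $H$ with $\sqrt\sigma\le H\le C\sqrt\sigma$.

For integers $|k|\le\sqrt\sigma$, let $F_k$ be the number of $s\ge\sigma+k$ such that

$$l\le\xi_s-k/c<l+1\qquad\text{and}\qquad \xi_s\ge\xi_u+\delta(s-u)-H\quad(\sigma+k\le u\le s).$$

The count in the lemma is at most $F_0$. We have $\xi_{\sigma+k+t}-k/c=(\sigma+t)/c+\log\mu(L_{\sigma+k+t})$. So $F_k$ is the same function of $(L_{\sigma+k},L_{\sigma+k+1},\dots)$ for every $k$, and this function is bounded by $1+(H+1)/\delta$. The Markov property and Lemma 2.3 give

$$\mathbb EF_0\le\frac{C}{\sqrt\sigma}\,\mathbb E\sum_{|k|\le\sqrt\sigma}F_k+CHe^{-\sigma/C}.$$

It remains to show that $\sum_kF_k\le CH$. Each depth is counted by at most $c+1$ values of $k$, and at most $2H+1$ counted depths lie below $\sigma+H$. If $\sigma+H\le s<s'$ are counted, for any two values of $k$, then

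$$\delta(s'-s)\le H+\xi_{s'}-\xi_s\le H+1+2H/c.$$

So at most $CH$ depths are counted. ∎

*Proof of Theorem 2.5.* It suffices to prove, for integrable $Y\ge0$ and $\mu$-almost every $x$, that

$$\frac{1}{n\,\mu(L_{s_n}(x))}\sum_{i\le n}Y_i\,\mathbf 1\{X_i\in L_{s_n}(x)\}\to m(x)\quad\text{almost surely}. \tag{6}$$

Indeed, we may apply (6) to the responses $WY^+$, $WY^-$ and $W$, take ratios, and average over the $B$ trees.

Fix $\varepsilon>0$, the tree, and a depth $s$ that is regular for $x$. Write $A=L_s(x)$, $N=e^{\xi_s(x)}$ and $\phi(y,N)=(y\wedge N)^2/N$. Let $\Omega_s(x)$ be the event that some $n$ with $s_n=s$ has

$$\Big|\sum_{i\le n}Y_i\mathbf 1\{X_i\in A\}-n\,\mathbb E[Y\wedge N;X\in A]\Big|>\varepsilon N.$$

All such $n$ are of order $e^{s/c}=N/\mu(A)$. Truncation at $N$ and Kolmogorov's maximal inequality bound the conditional probability of $\Omega_s(x)$ by

$$Ce^{s/c}\Big(\mathbb P(Y>N,X\in A)+\frac{\mathbb E[(Y\wedge N)^2;X\in A]}{\varepsilon^2N^2}\Big)\le C_\varepsilon\,\mathbb E[\phi(Y,N)\mid X\in A].$$

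Both $N$ and the regularity of $s$ are constant on each cell of depth $s$. We integrate over $x$, sum over $s$ and average over the tree, which is independent of $(X,Y)$. By Lemma 2.4,

$$\begin{aligned}\int\sum_s\mathbb P(s\text{ regular for }x,\ \Omega_s(x))\,\mu(dx)&\le C_\varepsilon\,\mathbb E\sum_{s\text{ regular for }X}\phi(Y,e^{\xi_s(X)})\\&\le C_\varepsilon\,\mathbb E\sum_{l\in\mathbb Z}\min(e^l,Y^2e^{-l})\le C_\varepsilon\,\mathbb EY.\end{aligned}$$

Together with Lemma 2.2, this shows that for almost every $x$, almost surely, all large $s$ are regular and $\Omega_s(x)$ fails. In particular $\xi_s(x)\to\infty$.

It remains to identify the limit. The cells shrink to points by Lemma 2.1(i). For $h\in L^1(\mu)$, the martingale of cell averages of $h$ therefore converges to $h$ almost everywhere: the limit is $h$ when $h$ is continuous, and hence in general by density. For every integer $k$, the mean $\mathbb E[Y\wedge e^{\xi_s}\mid X\in L_s(x)]$ eventually lies between the cell means of $Y\wedge k$ and of $Y$. Letting $k\to\infty$ shows that it tends to $m(x)$. Letting $\varepsilon\downarrow0$ along a sequence proves (6). ∎

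### 4.2 Proofs for Section 3

Under Assumption 4(i), Lemma 2.1(ii) and Jensen's inequality give

$$\mathbb E\max_{u\le t}\log\chi_u\le2\log\sum_{u\le t}\mathbb E\chi_u^{1/2}\le C\log(t+2), \tag{7}$$

uniformly for $z$ in compact subsets of $(0,1)^d$.

*Proof of Proposition 3.1.* Part (i) is clear for uniform splitting. In Example 2.6, the cut is one of at most $K$ candidates, each of density at most one.

For uniform splitting, each $\Xi_{j,t}-\Xi_{j',t}$ is a random walk with centred, square integrable steps. Part (ii) follows from (3), (7) and Doob's inequality.

In Example 2.6, consider the shortest side of $L_u(z)$, for $u\ge1$. Just before it was last cut, its length was at least $\eta R_u$. Hence

$$\operatorname{asp}(L_u(z))\le\eta^{-1}\max_{w<u}\frac1{\min(U_w,1-U_w)},$$

where $U_w$ is the relative position of the cut at depth $w$. These positions have densities at most $dK$, so the expectation in (ii) is $O(\log(t+2))$. ∎

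*Proof of Theorem 3.2.* We condition on $\mathcal J$ throughout.

**Step 1: Reduction to an upper bound.** For $Y\ge0$, let $\nu(\cdot)=\mathbb E[Y;X\in\cdot\,]$ and

$$m^*(x)=\sup_{r>0}\frac{\nu(B(x,r))}{\mu(B(x,r))},\qquad x\in\operatorname{supp}\mu.$$

We shall find $C_0=C_0(d,\pi)$ such that, for $\mu$-almost every $x$,

$$\limsup_n\mathrm{RF}_n(x,\infty)\le C_0\,m^*(x)\quad\text{almost surely}. \tag{8}$$

This suffices. For the bounded response $Y\mathbf 1\{|Y|\le k\}$, the theorem follows from Theorem 2.5, Fubini's theorem and dominated convergence. The remainder is controlled by (8) applied to $|Y|\mathbf 1\{|Y|>k\}$. As $k\to\infty$, the regression functions of these responses decrease to zero almost everywhere, and so do their maximal functions, by Lemma A.3.

Fix $\alpha,M>0$ and a non-empty compact set $G\subset(0,1)^d\cap\operatorname{supp}\mu$ on which $m^*\le\alpha$ and the expected number of irregular depths is at most $M$. By Lemma 2.2 and inner regularity of $\mu$, it is enough to bound the limsup by $C_0\alpha$ at almost every $x\in G$. Put $\rho(z)=\operatorname{dist}(z,G)$. Constants $C$ below may depend on $G$ and $M$.

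**Step 2: One majorant for many depths.** Let $\Gamma_s$ be the expected counting measure of the cells of depth $s$. Its restriction to $\{A:A\ni z\}$ is the law of $L_s(z)$, so

$$\mathrm{RF}_n(x,\infty)=\int_{A\ni x}\bar Y_n(A)\,\Gamma_{s_n}(dA).$$

For $v\ge1$, let $S_v$ and $S_v'$ be the sets of integers in $[v^2,(v+1)^2)$ and $[(v-1)^2,(v+2)^2]$. Define

$$\bar\Gamma_v=\frac{C_H}{v}\sum_{t\in S_v'}\Gamma_t,\qquad E_v=\sum_{s\in S_v}(\Gamma_s-\bar\Gamma_v)_+ .$$

Then $\Gamma_s\le\bar\Gamma_v+E_v$ for all $s\in S_v$. For every $z$,

$$\bar\Gamma_v\{A\ni z\}\le10C_H,\qquad E_v\{A\ni z\}\le Cve^{-v^2/C}.$$

The second bound is Lemma 2.3, averaged over $\theta_0$, for the indicator of a positive set of $\Gamma_s-\bar\Gamma_v$. By Lemma A.2 and Borel–Cantelli, $\sup_n\int_{A\ni x}\bar Y_n(A)E_v(dA)\to0$ almost surely, for almost every $x$.

Choose positive integers $n_v,n_v'$ such that $s_n\in S_v$ implies $n_v\le n\le n_v'$, and such that both have logarithm $v^2/c+O(v)$. It remains to bound

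$$\max_{n_v\le n\le n_v'}\int_{A\ni x}\bar Y_n(A)\,\bar\Gamma_v(dA). \tag{9}$$

Let $R(A)$ be the longest side of $A$, and $r(A,z)$ the distance from $z$ to its nearest face. Consider a cell $A$ meeting $G$ and an observation $(z,y)$ with $z\in A$. Note that $\rho(z)\le R(A)$. At stage $v$, call the triple $(A,z,y)$

- *small* if $r(A,z)>8\rho(z)$ and $y\le e^{-v}n_v\,\mu(A)$;
- *large* if it is not small, $R(A)\ge e^{-v^3}$ and $y>e^vn_v'\,\mu(B(z,3R(A)))$;
- *critical* otherwise.

We split the numerator of $\bar Y_n(A)$ in (9) into these three parts.

**Step 3: Large observations do not occur.** Let $x\in G\cap A$, and suppose that $(A,X_i,Y_i)$ is large. Choose an integer $k$ with $R(A)\le2^{-k}<2R(A)$, so that $0\le k\le2v^3$. Then $B(x,2^{-k})\subset B(X_i,3R(A))$, and hence

$$X_i\in B(x,2^{-k}),\qquad Y_i>e^vn_v'\,\mu(B(x,2^{-k})).$$

This event no longer involves $A$. By Markov's inequality and $m^*(x)\le\alpha$, it occurs for some $k\le2v^3$ and some $i\le n_v'$ with probability at most $(2v^3+1)\alpha e^{-v}$. So almost surely the large part vanishes for all large $v$.

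**Step 4: The small part.** We first show that, for a constant $C_d$ depending only on $d$,

$$\nu\{z\in A:r(A,z)>8\rho(z)\}\le C_d\,\alpha\,\mu(A). \tag{10}$$

For $k\in\mathbb Z$, let $A_k$ be the part of this set where $2^k<r(A,z)\le2^{k+1}$. Take a maximal $2^{k-2}$-separated subset $\{z_i\}$ of $A_k$, and points $x_i\in G$ with $|x_i-z_i|<2^{k-2}$. The balls $B(x_i,2^{k-1})$ cover $A_k$ and lie in $\{z\in A:2^{k-2}<r(A,z)<2^{k+2}\}$. Taken over all $k$ and $i$, they therefore overlap at most $C_d$ times. On each ball, the $\nu$-mass is at most $\alpha$ times the $\mu$-mass. This proves (10).

Let $h_A(z,y)=y\,\mathbf 1\{(A,z,y)\text{ is small}\}$, where $\mu(A)>0$. Given $X\in A$, the variable $h_A(X,Y)$ has mean at most $C_d\alpha$ by (10). Its second moment is thus at most $C_d\alpha e^{-v}n_v\mu(A)$.

The values of $h_A$ at the successive observations in $A$ are iid and independent of $N_{n_v}(A)$. Let $\Delta_v(A)$ be the supremum, over $k\ge N_{n_v}(A)\vee1$, of the absolute deviation of the average of the first $k$ values from its mean. Doob's $L^2$ inequality for reversed martingales gives

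$$\mathbb E\Delta_v(A)^2\le4C_d\,\alpha e^{-v}n_v\mu(A)\;\mathbb E\frac1{N_{n_v}(A)\vee1}\le8C_d\,\alpha e^{-v}.$$

So $\sum_v\int_{A\ni x}\Delta_v(A)\,\bar\Gamma_v(dA)$ has finite expectation. For all $n\ge n_v$, the small part of $\bar Y_n(A)$ is at most $C_d\alpha+\Delta_v(A)$. Its contribution to (9) thus has limsup at most $10C_HC_d\,\alpha$, almost surely.

**Step 5: The critical part.** We claim that

$$\sup_{z,y}\ \sum_v\bar\Gamma_v\{A:(A,z,y)\text{ is critical at stage }v\}<\infty. \tag{11}$$

Suppose that this holds. By Lemma A.2, the $\mu\otimes\mathbb P$-probabilities that the critical part of (9) exceeds $\varepsilon$ have sum at most $C\,\mathbb EY/\varepsilon$ over $v$. This part then tends to zero, and (8) follows with $C_0=10C_HC_d$.

To prove (11), fix $(z,y)$ and write $\rho=\rho(z)$. Let $\mathcal C$ be the random set of $t$ such that $(L_t(z),z,y)$ is critical at some stage $v$ with $t\in S_v'$. Each $t$ lies in at most four of the sets $S_v'$, so it suffices to prove

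$$\mathbb E\sum_{t\in\mathcal C}(t+1)^{-1/2}\le C. \tag{12}$$

Every $t\in\mathcal C$ has $R_t\ge\rho$. If $\rho$ exceeds half the distance from $G$ to the boundary of the cube, (12) follows from Lemma 2.1(i). We may thus restrict $z$ to a fixed compact subset of $(0,1)^d$.

*The lag.* Let $D_T$ be the smallest integer $k$ such that $8R_{u+k}<r_u$ for all $u\le T$. For small $\varepsilon>0$, Lemma 2.1(i) shows that

$$Z_T=\sum_{u\le T}\sum_{k\ge0}e^{\varepsilon k}\,\frac{R_{u+k}}{R_u}$$

has expectation $O(T+1)$. Moreover, $D_T\le1+\varepsilon^{-1}\log\big(8Z_T\max_{u\le T}R_u/r_u\big)$ and $R_u/r_u\le\chi_u\operatorname{asp}(L_u(z))$. Assumption 4(ii) and (7) therefore give

$$\mathbb ED_T\le C\sqrt{T+1}. \tag{13}$$

*Ordinary depths.* By Lemma 2.1 there is $C_1$ such that

$$e^{-C_1t}\le r_t\le R_t\le e^{-t/C_1} \tag{14}$$

except with probability $Ce^{-t/C}$. Choose $t_0\ge1$ so that $C_1t\le v^3$ whenever $t\ge t_0$ and $t\in S_v'$. Call $t\ge t_0$ *ordinary* if (14) holds and, in case $r_t>8\rho$, the depth $t$ is regular for $z$.

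Fix a point $x\in G$ nearest to $z$. If $r_t>8\rho$, then $x\in L_t(z)$, so $t$ is regular for $z$ exactly when it is regular for $x$. Hence the expected number of depths that are not ordinary is at most $C+M$.

By the definition of a critical triple, an ordinary $t\in\mathcal C$ satisfies one of two conditions:

(a) $r_t\le8\rho\le8R_t$;

(b) $t$ is regular for $z$, and $\ \xi_t-C\sqrt t\le\log y\le t/c+\log\mu(B(z,3R_t))+C\sqrt t$.

In case (a), (14) gives $\rho>0$ and $t\le T\le C(t+1)$ for the deterministic number $T=C_1\log(1/\rho)$. If $t<t'$ are two such depths, then $8R_{t'}\ge8\rho\ge r_t$, so $t'-t<D_T$.

In case (b), $\delta t-C\sqrt t\le\log y\le t/c+C\sqrt t$. Again $t\le T\le C(t+1)$ for a deterministic $T$, now a constant multiple of $1+\log^+y$. Let $t<t'$ be two such depths, and put $u=\max(t-D_T,0)$. Then $\mu(B(z,3R_t))\le\mu(L_u(z))$, by the definition of $D_T$ if $u>0$ and trivially if $u=0$. Using (2) at $t'$, we obtain

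$$\xi_u+\delta(t'-t)-C\sqrt T\le\log y\le\xi_u+D_T/c+C\sqrt T.$$

In each case, the depths in question number at most $C(D_T+\sqrt{T+1})$, and each has weight at most $C(T+1)^{-1/2}$ in (12). Now (13) proves (12), and with it the theorem. ∎

*Proof of Corollary 3.3.* Fix the data and the tree. Let $e_n$ be the probability that all observations in the leaf receive weight zero. Exchangeability gives

$$\mathbb E_WT_n^*=(1-e_n)T_n,\qquad e_n\le\mathbb E_W\Big(1-\frac{N_n(L_{s_n}(x))}{n}\Big)^{K_n}.$$

Choose $\kappa\in(1/c_*,\gamma/c)$. By Lemma 2.2 and (6) with $Y\equiv1$, we have $N_n(L_{s_n}(x))/n\ge n^{-c\kappa-o(1)}$. So $e_n\to0$ almost surely. Theorem 3.2 and dominated convergence give the first assertion.

For the second, let $V_n=\max_{i\le n}|Y_i|$, which is $o(n)$ almost surely. We have $|T_n^*|\le V_n$. The first assertion for $|Y|$ gives $\mathbb E_{\theta,W}(T_n^*)^2=O(V_n)$. Given the data, Bernstein's inequality bounds the probability of a Monte Carlo error above $\varepsilon$ by $2\exp(-B_n/(CV_n))$. This is summable. ∎

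*Proof of Theorem 3.4.* For $c<2$, combine Theorem 2.5, Proposition 3.1 and Theorem 3.2.

For $c\ge2$, let $X$ be uniform and $Y\equiv1$. By (3), (7) and the central limit theorem, $\liminf_n\mathbb P(n\lambda(L_{s_n}(x))\le1)\ge1/2$ for every $x\in(0,1)^d$. Such a leaf is empty with probability at least $(1-1/n)^n$. Hence $\limsup_n\mathbb E\,\mathrm{RF}_n(x,B)\le1-1/(2e)$, and (1) fails by bounded convergence. ∎

*Proof of Theorem 3.5.* Put $\beta=c\log2\in(0,1)$, so that $2^{-s_n}\asymp n^{-\beta}$.

**Step 1: The leaves.** The leaf at $x$ is a dyadic box with sides $2^{-u_j}$, where $u$ is multinomial with parameters $s_n$ and $(p_j)$. For finite $B$, let $\mathcal L_n(x)$ consist of the leaf of the first tree. For $B=\infty$, let it consist of all possible leaves at $x$ with $|u_j-p_js_n|\le\sqrt{s_n}$ for $j<d$.

Put $U_n=|\mathcal L_n(x)|$. In the second case, Stirling's formula shows that $U_n\asymp(\log n)^{(d-1)/2}$ and that each member has probability at least $1/(CU_n)$ for large $n$. So in both cases, for non-negative responses and large $n$,

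$$\mathrm{RF}_n(x,B)\ge\frac{Y_i}{C\,U_nN_n(L)}\qquad\text{if }i\le n\text{ and }X_i\in L\in\mathcal L_n(x). \tag{15}$$

All members have $u_j=p_js_n+o(s_n^{2/3})$. For finite $B$, this holds almost surely by the law of the iterated logarithm.

The *corner* of $L$ is the set of points that share exactly $u_j$ leading binary digits with $x$ in coordinate $j$, for every $j$. Corners of different members are disjoint and have volume $2^{-s_n-d}$.

**Step 2: A random design.** Fix a large integer $b$, and then a large $g_0$. For $g\ge g_0$, the boxes of *generation* $g$ are the dyadic boxes with sides $2^{-\lfloor p_jg^3\rfloor}$. They have volume $\lambda_g\asymp2^{-g^3}$, and $Q_g(x)$ denotes the one containing $x$. The *children* of such a box are the boxes of generation $g+1$ inside it. For integers $0\le k\le\log_bg$, put

$$n_g=\big\lceil2^{(g^3+g^2)/\beta}\big\rceil,\qquad J_{g,k}=\big\lceil\lambda_g(b^kn_g)^\beta\big\rceil,\qquad Z_g=\sum_kJ_{g,k}b^{-k}\asymp\lambda_gn_g^\beta\asymp2^{g^2}.$$

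Independently in every box of every generation $g$, choose disjoint sets of $J_{g,k}$ children uniformly at random and give them the label $k$. This is possible because there are at least $2^{3g^2}$ children.

Start from equal masses in generation $g_0$. Give a child with label $k$ the fraction $b^{-k}/Z_g$ of the mass of its parent, and give unlabelled children no mass. This defines a random probability measure $\mu_0$ with mean $\lambda$. In particular, it almost surely charges no dyadic hyperplane.

The function $f_g(x)=\mu_0(Q_g(x))/\lambda_g$ has Lebesgue integral one. For $\mu_0$-almost every $x$, it at least doubles in each generation, so $f_g(x)\ge g$ eventually.

**Step 3: Light leaves.** Draw the labels, and then draw $x$ from $\mu_0$. Under this joint law, $x$ is uniform. Given $x$ and the seeds, the labellings inside the boxes $Q_g(x)$ are independent over $g$. The label $k_g$ of $Q_{g+1}(x)$ equals $k$ with probability $J_{g,k}b^{-k}/Z_g\asymp b^{-(1-\beta)k}$, and the remaining labels are placed uniformly among the other children.

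Condition also on $k_g=k$, and let $n=b^kn_g$. Then $s_n=g^3+g^2+O(\log g)$. So for large $g$, each $L\in\mathcal L_n(x)$ is a union of $2^{-s_n}/\lambda_{g+1}$ children of $Q_g(x)$. Apart from $Q_{g+1}(x)$, the expected number of these with label $k'$ is at most

$$\frac{2^{-s_n}}{\lambda_{g+1}}\cdot\frac{2J_{g,k'}\lambda_{g+1}}{\lambda_g}\le C_2\,b^{\beta(k'-k)},$$

where $C_2$ does not depend on $b$. If $b$ is large, a label below $k$ therefore occurs in $L$ with probability at most $1/4$. Also, the sum of $b^{-k'}$ over the other children in $L$ with labels $k'\ge k$ has mean at most $2C_2b^{-k}$. Hence, with probability at least $1/2$, the box $L$ is *light*, meaning that

$$\mu_0(L)\le(1+8C_2)\,b^{-k}\mu_0(Q_g(x))/Z_g .$$

With probability at least $1/3$, at least a quarter of the members of $\mathcal L_n(x)$ are then light. Call $g$ *successful* in this case, and count the finitely many small $g$ as unsuccessful. Given $x$ and the seeds, the variables

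$$\zeta_g=\frac{b^{(1-\beta)k_g}}{g\log^2g}\,\mathbf 1\{g\text{ is successful}\}$$

are independent and lie in $[0,1]$. Each label contributes at least $1/(Cg\log^2g)$ to the mean, so $\mathbb E\zeta_g\ge1/(Cg\log g)$. Thus $\sum_g\zeta_g=\infty$ almost surely. By Fubini's theorem, we can fix the labels so that this holds for $\mu_0$-almost every $x$ and almost all seeds.

**Step 4: The response.** With probability $1/2$, draw $X$ from $\mu_0$ and put $Y=0$. Otherwise draw $X$ uniformly. Within this second case, and independently of $X$, assign *type* $g$ with unconditional probability $q_g$, where

$$q_g=\frac{n_g^{\beta-1}}{U_{n_g}\,g\log^2g},\qquad\text{and put}\qquad Y=\sqrt{\log g}\;U_{n_g}n_g^{1-\beta}f_g(X).$$

Observations without a type have $Y=0$. For large $g_0$ we have $\sum_gq_g\le1/2$. Then $\mu=(\mu_0+\lambda)/2$ and $\mathbb EY=\sum_g(g\log^{3/2}g)^{-1}<\infty$.

Fix $x$ and the seeds as at the end of Step 3. For successful $g$, put $n=b^{k_g}n_g$. Since $f_g(x)\ge g$, every light $L$ has $n\mu(L)\le Cn_g^{1-\beta}f_g(x)$. Chernoff's bound and Borel–Cantelli give, almost surely,

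$$N_n(L)\le Cn_g^{1-\beta}f_g(x)$$

for all light $L$ and all large successful $g$.

A given observation has type $g$ and lies in the corner of a light box with probability at least $q_gU_n2^{-s_n-d}/4\ge\zeta_g/(Cn)$. So some $i\in(n/2,n]$ has this property with probability at least $\zeta_g/C$. The index ranges are disjoint for different $g$. By the second Borel–Cantelli lemma, this happens for infinitely many $g$.

Each time it does, $f_g(X_i)=f_g(x)$, and (15) gives $\mathrm{RF}_n(x,B)\ge\sqrt{\log g}/C$. This holds for $\mu_0$-almost every $x$, hence on a set of $\mu$-measure at least $1/2$. ∎

## 5 Discussion and further work

For uniform forests of logarithmic depth, Theorem 3.4 settles almost sure pointwise convergence. The design is arbitrary, integrability is what is needed to define $m$, and the range of depths is exact.

For adaptive rules, two restrictions remain. First, the law of the cut in a given cell does not change with $n$, so CART refitted to the whole splitting sample at every $n$ is not covered. The examples in [17] show that some restriction on the sequence of trees is necessary. Second, the theorem for infinite forests uses Assumption 4, while the theorem for finite forests does not. We do not know whether it can be dropped. The most interesting case is a rule that shrinks informative features at a faster exponential rate than the others.

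## Appendix A: Auxiliary inequalities

**Lemma A.1 (Binomial probabilities).** *If $S\sim\mathrm{Bin}(N,1/2)$ with $N\ge1$, then for every integer $k$,*

$$\mathbb P(S=k)\le3N^{-1/2}\,\mathbb P(|S-k|\le\sqrt N).$$

*Proof.* If $|k-N/2|\le\sqrt N/3$, Chebyshev's inequality shows that the probability on the right is at least $7/16$, while $\mathbb P(S=k)\le N^{-1/2}$. Otherwise, take $\lfloor\sqrt N/3\rfloor+1$ consecutive integers, starting at $k$ and moving towards $N/2$. Each has probability at least $\mathbb P(S=k)$. ∎

**Lemma A.2 (Maximal inequality for mixtures of leaf means).** *Let $\Lambda$ be a finite measure on boxes, and let $h_A(z,y)\ge0$ be jointly measurable. Let $\bar h_n(A)$ be the mean of $h_A(X_i,Y_i)$ over the $i\le n$ with $X_i\in A$, and put $M_n(x)=\int_{A\ni x}\bar h_n(A)\,\Lambda(dA)$. Then*

$$(\mu\otimes\mathbb P)\Big(\sup_nM_n>\varepsilon\Big)\le\frac1\varepsilon\,\mathbb E\int_{A\ni X}h_A(X,Y)\,\Lambda(dA).$$

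*Proof.* Delete one of the first $n$ observations uniformly at random. The expected new value of the mean in $A$ is $\bar h_n(A)$, unless $N_n(A)=1$, in which case it is no larger. So $M_N(x),M_{N-1}(x),\dots,M_1(x)$ is a non-negative supermartingale for the exchangeable $\sigma$-algebras. Hence

$$\varepsilon\,\mathbb P\Big(\max_{n\le N}M_n(x)>\varepsilon\Big)\le\mathbb EM_N(x)\le\int_{A\ni x}\mathbb E[h_A(X,Y)\mid X\in A]\,\Lambda(dA).$$

Integrate with respect to $\mu(dx)$ and let $N\to\infty$. ∎

The last inequality is classical. It follows from the Besicovitch covering lemma for cubes, see [22, Section 10.5].

**Lemma A.3 (Maximal inequality for centred cubes).** *There is a constant $C$, depending only on $d$, such that for all finite Borel measures $\mu,\nu$ on $\mathbb R^d$ and all $\alpha>0$,*

$$\mu\Big\{x:\sup_{r>0}\frac{\nu(B(x,r))}{\mu(B(x,r))}>\alpha\Big\}\le\frac{C\,\nu(\mathbb R^d)}{\alpha}.$$
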